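# Counting the ε-constraint models that compute the nadir point: a factorial law for random knapsack problems and a smoothed bound

Claude

*Autonomous unpublished manuscript*

**Abstract** The nadir point of a discrete problem with $p$ objectives can be computed by a sequence of ε-constraint models. For $p\ge5$ their number is superlinear in the number of points found in the worst case, yet experiments show only a few models per point. We prove an exact limit law for knapsack problems with fixed $p\ge3$, with $n$ independent items drawn from a positive Lipschitz density on the unit cube, and with capacity half the total weight. In probability, the search of Kirlik and Sayın solves asymptotically an explicit constant times $(n^2/\ln n)^{p-2}$ models. The number of models per point found tends to $(p-2)!$, whatever the density. We also consider arbitrary feasible sets with bounded integer variables, when the objective coefficients are independent and have quasiconcave densities on $[-1,1]$ bounded by $\phi$. The expected number of models is then $O((n^2\phi)^{p-2})$. Earlier results give this bound raised to the power $\lfloor (p-1)/2\rfloor$.

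**Keywords** Nadir point · Multiobjective discrete optimization · Local upper bounds · Probabilistic analysis

## 1 Introduction

When several objectives are minimized at once, the optimal value gives way to a set of nondominated points. The nadir point lists the worst value that each objective takes on this set. It is used to scale objectives and to start interactive methods, and it is difficult to compute beyond two objectives. In this study, we ask how many single-objective models are solved to obtain it for a multiobjective discrete optimization (MODO) problem.

Ehrgott and Tenfelde-Podehl [10] show that the nadir point of a problem with $p$ objectives is determined by its subproblems with $p-1$ objectives. Kirlik and Sayın [15] compute each component by searching over the $p-2$ right-hand sides of an ε-constraint model. Their method, NPDA, adapts their enumeration algorithm [14]. Other exact methods appear in [4,12,17,20]. The models of Jorge [12] grow with every point found, whereas those of NPDA keep a fixed size.

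The cost of a search with $d$ objectives is governed by the local upper bounds of the nondominated set. For $N$ points there are $O(N)$ of these when $d\le3$ [7], and $\Theta(N^{\lfloor d/2\rfloor})$ in the worst case [13,16]. The guarantee for the nadir point is therefore quadratic at $p=5$ and deteriorates from there. The random knapsack instances of [15], however, take about one, two and five models per point for $p=3,4,5$. We know of no earlier proof of a linear relation for a random combinatorial problem with $d\ge4$.

Two lines of probabilistic work come closest. Fill and Naiman [11] count local upper bounds, which they call generators, for independent uniform points in a cube. Their expected number is asymptotically $(d-1)!$ times that of the nondominated points. The outcomes of a knapsack problem are far from independent, since exponentially many of them are formed from $n$ random vectors.

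Smoothed analysis [3,6,19] allows for this dependence, but it counts points and not models. For quasiconcave densities bounded by $\phi$, Brunsch and Röglin [6] bound the $r$th moment of $N$ by $O((n^2\phi)^{(d-1)r})$. With the worst-case bound above, this gives $O((n^2\phi)^{(p-2)\lfloor(p-1)/2\rfloor})$ models for the nadir point.

We prove two main results, both for fixed $p\ge3$.

- Consider knapsack problems with independent items drawn from a positive Lipschitz density on the unit cube, and with capacity half the total weight. The number of models per point tends in probability to $(p-2)!$ for the nadir point and to $(p-1)!$ for the whole nondominated set. The profits and the weight of an item may be correlated. We also determine the number of models itself, with its leading constant (Theorem 4 and Corollary 1).
- For any feasible set with bounded integer variables and smoothed linear objectives, the expected number of models for the nadir point is $O((n^2\phi)^{p-2})$ (Theorem 3). The factor $\lfloor(p-1)/2\rfloor$ thus disappears from the exponent.

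The knapsack proof shows that the outcomes near the frontier form, locally, a Poisson process. It borrows the focus on items of small reduced cost from Dyer and Frieze [8], and maximum-entropy counting from Barvinok and Hartigan [1]. Poisson limits for sums of random signs were obtained through factorial moments by Borgs et al. [5] for number partitioning. The smoothed proof uses the Scarf complex [2] and the device of leaving only a few coefficients random [6,19].

Section 2 fixes the notation, and Sect. 3 identifies the number of models with the number of local upper bounds. The smoothed bound is proved in Sect. 4 and the factorial law in Sect. 5. Section 6 compares the law with published experiments, and Sect. 7 concludes.

## 2 Notation and definitions

We minimize $f=(f_1,\dots,f_p)$ over a finite nonempty set $\mathcal X$. Both $\le$ and $<$ between vectors hold in every coordinate, and $\mathbf 1$ is the all-ones vector. We assume *general position*: each $f_j$ is injective on $\mathcal X$. This holds almost surely in our random models.

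**Definition 1** Let $J\subseteq\{1,\dots,p\}$. A solution $x$ is *$J$-efficient* if no $x'\in\mathcal X$ has $f_J(x')<f_J(x)$. The images $f_J(x)$ of these solutions form the nondominated set $\mathcal Y^J_{ND}$. The nadir value $y_k^N$ is the maximum of $f_k$ over the solutions that are efficient for all $p$ objectives.

**Definition 2** A *local upper bound* for $J$ is a maximal $u\in(\mathbb R\cup\{\infty\})^J$ such that no $x\in\mathcal X$ has $f_J(x)<u$. These vectors form the set $\mathcal U^J$.

Maximality means that each finite coordinate $u_j$ has a *defining solution* $x^j$ with

$$f_j(x^j)=u_j,\qquad f_l(x^j)<u_l\quad(l\in J\setminus\{j\}).\tag{1}$$

We write $d=|J|$ and drop the superscript when $J$ is understood.

Let $J_k=\{1,\dots,p\}\setminus\{k\}$. Then $y_k^N$ is the maximum of $f_k$ over the $J_k$-efficient solutions [10]. Indeed, these solutions are efficient. Any other efficient solution is dominated on $J_k$ by one of them, which must then have a larger value of $f_k$.

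## 3 Theoretical background

Fix $J$ and $m\in J$, and put $C=J\setminus\{m\}$. The model $P(\varepsilon)$ minimizes $f_m(x)$ subject to $x\in\mathcal X$ and $f_C(x)<\varepsilon$. We use the following form of the search in [14,15].

**Step-0** Let $D=(\mathbb R\cup\{\infty\})^C$.

**Step-1** Stop if $D$ is empty. Otherwise solve $P(\varepsilon)$ for a maximal $\varepsilon\in D$.

**Step-2** If $x$ is optimal, record it and delete from $D$ all $\varepsilon'$ with $f_C(x)<\varepsilon'\le\varepsilon$. If the model is infeasible, delete all $\varepsilon'\le\varepsilon$. Return to Step-1.

The set $D$ is always a finite union of half-open rectangles, and the largest-volume rule of [15] selects a maximal element. By NPDA we mean this search run for $J_1,\dots,J_p$. We have made the bounds strict and omitted the second stage of each model, which only breaks ties. We have also omitted the payoff table, which changes the count by a bounded amount.

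The next two results are elementary and fix what has to be counted. Related counts appear in [16,21], and a related lower bound in [9].

**Theorem 1** *The search records exactly the $J$-efficient solutions and solves exactly $|\mathcal U^J|$ models.*

*Proof* Let $V(\varepsilon)$ be the optimal value, with $V=\infty$ for an infeasible model. Step-2 deletes exactly those $\varepsilon'\le\varepsilon$ with $V(\varepsilon')=V(\varepsilon)$.

Suppose a selected $\varepsilon$ were not maximal in its level set of $V$. A larger element of that level set would have been deleted earlier, and $\varepsilon$ with it. Conversely, a maximal element of a level set is deleted only when it is selected.

No solution lies strictly below $(\varepsilon,t)$ if and only if $t\le V(\varepsilon)$. Hence $\varepsilon$ is maximal in its level set if and only if $(\varepsilon,V(\varepsilon))\in\mathcal U^J$. Finally, optimal solutions are $J$-efficient, and a $J$-efficient $x$ is optimal for $\varepsilon$ slightly above $f_C(x)$. □

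**Theorem 2** *Suppose a deterministic algorithm learns about $f(\mathcal X)$ only by minimizing nondecreasing convex functions of the objectives subject to upper bounds on the objectives. Each model reports infeasibility or an arbitrary optimal outcome. If the algorithm returns $y_k^N$ on all instances in general position, it solves at least $|\mathcal U^{J_k}|$ models on each of them.*

*Proof* For each model solved, let $K$ be the set of vectors that satisfy its bounds and improve strictly on its optimal value. This set is convex, is closed downwards and contains no outcome. The answer stays valid if an outcome outside $K$ is added.

For $u\in\mathcal U^{J_k}$, let $y(t)$ have coordinate $u_j-1/t$ where $u_j$ is finite, and coordinate $t$ elsewhere, including coordinate $k$. For large $t$, adding $y(t)$ changes $y_k^N$. So some $K$ contains $y(t)$ for arbitrarily large $t$, and therefore contains $\{y:y_{J_k}<u\}$.

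Suppose the same $K$ serves $u$ and $u'$, where $u_j<u'_j$. Choose $b$ with $b_{J_k}<u'$ and $b_j>u_j$, and let $x^j$ be as in (1). For small $t>0$, both $b$ and $f(x^j)-t(b-f(x^j))$ lie in $K$. Then $f(x^j)\in K$, a contradiction. □

## 4 Counting the models for a perturbed MODO problem

**Theorem 3** *Fix $d\ge2$ and $K\ge1$, and let $\mathcal X\subseteq\{0,\dots,K\}^n$. Let $f_d$ be any fixed injective function. Let $f_1,\dots,f_{d-1}$ be linear, with independent coefficients that have quasiconcave densities on $[-1,1]$ bounded by $\phi$. Then*

$$\mathbb E|\mathcal U|=O\big((n^2\phi)^{d-1}\big).$$

*In particular, if all $p$ objectives are random in this sense, NPDA solves $O((n^2\phi)^{p-2})$ models in expectation.*

A *face* of $\mathcal X'\subseteq\mathcal X$ is a nonempty $\sigma\subseteq\mathcal X'$ such that no outcome of $\mathcal X'$ lies strictly below the componentwise maximum of $f(\sigma)$. Every member of a face attains that maximum in some coordinate, so $|\sigma|\le d$.

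A *frame* consists of a nonempty $J\subseteq\{1,\dots,d\}$, a set $I$ of $|J|-1$ variables, and affinely independent patterns $z^j\in\{0,\dots,K\}^I$ for $j\in J$. A tuple $(x^j)_{j\in J}$ *fits* the frame if each $x^j$ minimizes $f_j$ over

$$\{x\in\mathcal X:\ x_I=z^j,\ \ f_l(x)<f_l(x^l)\text{ for all }l\in J\setminus\{j\}\}.$$

**Lemma 1** *Every affinely independent face of $\mathcal X$ is contained in a tuple that fits some frame.*

*Proof* Given the face $\sigma$, choose a set $I$ of $|\sigma|-1$ variables on which its members remain affinely independent. Let $\mathcal X'$ consist of the solutions that agree on $I$ with a member of $\sigma$. Then $\sigma$ is a face of $\mathcal X'$.

Start from the componentwise maximum of $f(\sigma)$, and reserve for each member one coordinate that it attains. Raise the other coordinates in turn, as far as possible without bringing an outcome of $\mathcal X'$ strictly below. Call the result $u$.

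Each unreserved coordinate that stays finite has a defining solution in $\mathcal X'$. This solution lies outside $\sigma$, because it is strictly below $u$ in every reserved coordinate. By general position, each member of $\sigma$ therefore equals $u$ only in its own reserved coordinate, and it defines that coordinate.

If all unreserved coordinates are infinite, $\sigma$ fits the frame given by the reserved coordinates and its own patterns. Otherwise, add one of the new defining solutions to $\sigma$. The enlarged set is a face of $\mathcal X'$. The new member agrees on $I$ with an old member, and we add to $I$ a variable on which these two differ. The patterns are again affinely independent. Shrink $\mathcal X'$ accordingly and repeat. The process ends because faces have at most $d$ members. □

**Lemma 2** *The expected number of tuples that fit a given frame with $|I|=q$ is $O((n\phi)^q)$.*

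*Proof* The case $q=0$ is immediate. Otherwise, relabel the largest index of $J$ as $0$ and the others as $1,\dots,q$. Condition on $f_0$ and on all coefficients outside $I$, and write $f_l(x)=g_l(x)+c_l\cdot x_I$. Almost surely, $g_l$ is injective on each class $\mathcal X_j=\{x\in\mathcal X:x_I=z^j\}$. For $1\le j,l\le q$ put

$$t_l^j=c_l\cdot(z^j-z^0),\qquad \varepsilon_l=g_l(x^l)+t_l^l .$$

A tuple fits if and only if the following two conditions hold.

- $x^0$ minimizes $f_0$ over the $x\in\mathcal X_0$ with $g_l(x)<\varepsilon_l$ for all $l$.
- For $j\ge1$, $x^j$ minimizes $g_j$ over the $x\in\mathcal X_j$ with $f_0(x)<f_0(x^0)$ and $g_l(x)+t_l^j<\varepsilon_l$ for all $l\ne j$.

Thus $\varepsilon$ and the off-diagonal entries $t_l^j$ determine at most one tuple.

The rows $t_l=(t_l^1,\dots,t_l^q)$ are independent, with densities $\psi_l$. The coefficient densities have total variation at most $2\phi$. By mollification we may assume that they are smooth and supported in $[-2,2]$. The map $c_l\mapsto t_l$ is one of finitely many invertible linear maps. Integrating over the off-diagonal entries of row $l$ therefore gives

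$$\int\sup_{t_l^l}\psi_l\ \le\ \big\|\partial\psi_l/\partial t_l^l\big\|_1=O(\phi).$$

For each tuple, write the probability that it fits as an integral. Replace the diagonal variables by $\varepsilon$, which is a translation, and bound each $\psi_l$ by the supremum above. The domains belonging to different tuples are now disjoint, and $\varepsilon$ ranges over a cube of side $O(n)$. The integrals sum to $O((n\phi)^q)$. □

*Proof of Theorem 3* A local upper bound is determined by its set of finite coordinates and by the face formed by its defining solutions. Every face contains an affinely independent face with the same affine hull. That hull contains at most $(K+1)^{d-1}$ points of $\mathcal X$.

By Lemma 1, $|\mathcal U|$ is therefore at most a constant times the total number of tuples that fit frames. There are $O(n^q)$ frames with $|I|=q\le d-1$, so Lemma 2 gives the bound. The last assertion follows from Theorem 1 with $d=p-1$, after conditioning on one objective. □

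## 5 Counting the models for the multiobjective knapsack problem

Item $i$ has a profit vector $v_i\in[0,1]^d$ and a weight $w_i\in[0,1]$. We maximize the $d$ total profits over $x\in\{0,1\}^n$ subject to $\sum_i w_ix_i\le\frac12\sum_iw_i$. The vectors $(v_i,w_i)$ are independent, with a common density $\rho$ that is Lipschitz and strictly positive on the closed cube $[0,1]^{d+1}$. The case $\rho=1$ is the continuous version of the generator in [15].

**Theorem 4** *Fix $d\ge2$ and $\rho$, and let $S=(n^2/\ln n)^{d-1}$. As $n\to\infty$,*

$$|\mathcal Y_{ND}|/S\to\kappa\qquad\text{and}\qquad|\mathcal U|/S\to(d-1)!\,\kappa$$

*in probability, where $\kappa>0$ is given by (4) below.*

Marginals of $\rho$ satisfy the same assumptions, so Theorem 1 gives the following.

**Corollary 1** *Consider this random problem with $p\ge3$ objectives, and let $\kappa_k$ be the constant belonging to $J_k$. In probability, NPDA solves*

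$$(1+o(1))\,(p-2)!\,(\kappa_1+\dots+\kappa_p)\,(n^2/\ln n)^{p-2}$$

*models, and in each of its $p$ searches the number of models per point recorded tends to $(p-2)!$. When the search is run on all $p$ objectives, this ratio tends to $(p-1)!$.*

By Theorem 2, the factor $(p-2)!$ for a nadir component cannot be reduced by any method of the class described there. The case $\rho=1$ also shows that the dependence on $n$ in Theorem 3 is tight up to a factor $(\ln n)^{d-1}$.

The idea of the proof is as follows. Let $\mu$ be the predicted number of solutions below a given point. In suitable local coordinates, nondominated points occur with intensity $\mu e^{-\mu}$ and local upper bounds with intensity $\mu^de^{-\mu}$. Across the frontier, $\ln\mu$ grows linearly. Integration against $d\mu/\mu$ then gives $1$ and $(d-1)!$.

### 5.1 The limiting frontier

Put $a_i=(v_i,-w_i)\in\mathcal A=[0,1]^d\times[-1,0]$, $s_i=1-2x_i$ and $y(s)=\sum_is_ia_i$. The problem is equivalent to minimizing the first $d$ coordinates of $y(s)$ subject to $y_{d+1}(s)\le0$. For feasible $s$, these $d$ coordinates form a *feasible point*. For $u\in\mathbb R^d$, let $N(u)$ be the number of $s$ with $y(s)\le(u,0)$.

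We call nondominated points *corners of type $1$*, and finite local upper bounds *corners of type $d$*. Every corner is the componentwise maximum of at most $d$ feasible points, and no feasible point lies strictly below it.

The letters $c,C$ denote positive constants. They depend only on $d$, $\rho$ and any parameters held fixed, and $n$ is taken large. Let $\hat\theta=\theta/|\theta|$, and let $\mathrm{pr}$ be the orthogonal projection of $\mathbb R^d$ onto $\mathbf 1^\perp$. Put

$$\ell=\ln n,\quad r_0=\lceil\ell^{2/3}\rceil,\quad L=4^{r_0},\quad M=e^{\ell^{4/5}},\quad\eta=e^{-\ell^{9/10}},\quad h_0=\frac1{Ln}.$$

Each of $\ell,L,M,1/\eta,n$ eventually exceeds every fixed power of its predecessor.

Let $h(\theta)=\mathbb E|\theta\cdot a_1|$. This is the support function of a symmetric convex body $Z$. Wherever $\theta^\perp$ meets the interior of $\mathcal A$, the function $h$ is $C^2$. Its Hessian there is $2/|\theta|$ times the integral of $aa^{\mathsf T}$ against the density over $\theta^\perp\cap\mathcal A$, so its kernel is exactly $\mathbb R\theta$.

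For $\lambda$ in the unit simplex $\Delta\subset\mathbb R^d$, the function $\tau\mapsto h(\lambda,\tau)$ is strictly convex for $\tau>0$. Its slope runs from $-\mathbb Ew_1$ to $\mathbb Ew_1$. Let $\tau(\lambda)>0$ be its minimizer, and define

$$\theta_\lambda=(\lambda,\tau(\lambda)),\qquad(\gamma(\lambda),0)=-\nabla h(\theta_\lambda).$$

Both maps are $C^1$ by the implicit function theorem. For small $t$ and every unit vector $\vartheta$,

$$\operatorname{dist}(y,Z)\le t\ \text{ and }\ \theta_\lambda\cdot y+h(\theta_\lambda)\le t\quad\Longrightarrow\quad|y-(\gamma(\lambda),0)|\le C\sqrt t,\tag{2}$$

$$h(\vartheta)+\vartheta\cdot(\gamma(\lambda),0)\ge c\,|\vartheta-\hat\theta_\lambda|^2.\tag{3}$$

For (2), use $\theta\cdot y\ge-h(\theta)-Ct$ at $\theta=\theta_\lambda+\sqrt t\,e$ for all unit vectors $e$, and expand $h$. For (3), the Hessian gives the inequality near $\hat\theta_\lambda$. The left side is convex, homogeneous and nonnegative, so it vanishes only on that ray. Compactness does the rest.

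By (3), $\lambda'\cdot(\gamma(\lambda)-\gamma(\lambda'))>0$ whenever $\lambda\ne\lambda'$. Exchanging $\lambda$ and $\lambda'$ shows that $\mathrm{pr}\,\gamma$ is injective. Its image therefore has nonempty interior in $\mathbf 1^\perp$. Let $\psi(\lambda)>0$ be the density of $\theta_\lambda\cdot a_1$ at zero. With $\lambda$ determined by $x=\mathrm{pr}\,\gamma(\lambda)$, set

$$\kappa=\sqrt d\,\Big(\frac{\pi^2}{6d}\Big)^{d-1}\int_{\mathrm{pr}\,\gamma(\Delta)}\psi(\lambda)^{d-1}\,\lambda_1\cdots\lambda_d\,dx>0.\tag{4}$$

### 5.2 Good instances

Let $\Theta$ be a small compact neighborhood of $\{\hat\theta_\lambda:\lambda\in\Delta\}$ in the unit sphere. For $\vartheta\in\Theta$, the hyperplane $\vartheta^\perp$ contains a point of $\mathcal A$ at distance at least $c$ from $\partial\mathcal A$. Moreover, two coordinates of $\vartheta$ are bounded away from zero. Let $T_\vartheta$ be the symmetric linear map that fixes $\vartheta^\perp$ pointwise and multiplies $\vartheta$ by $n/\ell$.

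In the next lemma, $C_1\ge1$ is any constant. It will be chosen in Lemma 5, using only the constants of (G2).

**Lemma 3** *There is $\delta>0$ such that the following hold with probability $1-O(n^{-10d})$. We then call the instance good.*

*(G1) The instance is in general position, and any $d+1$ of the $a_i$ are linearly independent. For all unit $\vartheta$, $\big|\sum_i|\vartheta\cdot a_i|-nh(\vartheta)\big|\le n^{2/3}$.*

*(G2) For unit $\vartheta$ and $t\ge\ell/n$, at most $Cnt$ items have $|\vartheta\cdot a_i|\le t$. If $\vartheta\in\Theta$ and $C\ell/n\le t\le1$, at least $cnt$ items do.*

*(G3) For $\vartheta\in\Theta$ and $0<|\xi|\le n$, at most $\ell/4$ items satisfy $|T_\vartheta a_i|\le C_1$ together with*

$$\operatorname{dist}(a_i,\partial\mathcal A)\le\delta\quad\text{or}\quad|\sin(\xi\cdot T_\vartheta a_i)|\le\delta\min(1,|\xi|).$$

*(G4) Each cube of the grid $h_0\mathbb Z^d$ contains at most $L^d$ corners. The same holds for every subset of the objectives.*

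*Proof* The estimates in (G1) and (G2) follow from the Hoeffding and Chernoff inequalities on a net of polynomial size.

For (G3), the case $|\xi|<1/C_1$ reduces to $|\xi|=1$ with $\delta$ doubled. Fix $\vartheta$ and $\xi$ in the remaining range, and enlarge $C_1$ and $\delta$ by a constant factor. The sine condition cuts a set of volume $O(\delta)$ out of a bounded ball, and $\det T_\vartheta=n/\ell$. The boundary condition cuts a set of volume $O(\delta\ell/n)$ out of the slab $|\vartheta\cdot a|\le C\ell/n$. So one item qualifies with probability $O(\delta\ell/n)$, and more than $\ell/4$ qualify with probability at most $(C\delta)^{\ell/4}$. For small $\delta$, a union bound over a polynomial net applies.

For (G4), suppose the cube with lower vertex $z$ contains more than $2^{r_0d}$ corners. Then no feasible point is strictly below $z$, while more than $2^{r_0}$ are at most $z+h_0\mathbf 1$. A subspace of dimension $j$ contains at most $2^j$ sign vectors. Hence $r_0$ of these solutions have linearly independent patterns $\sigma^1,\dots,\sigma^{r_0}$ on some set $I$ of $r_0$ items.

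Fix $z$, $I$ and the patterns. Condition on all weights and on the profits outside $I$. The vectors $t^l=\sum_{i\in I}\sigma_i^lv_i\in[-r_0,r_0]^d$ have joint density at most $C^{r_0}$.

The feasible points with pattern $\sigma^l$ form a fixed set translated by $t^l$. One of them must be at most $z+h_0\mathbf 1$, and none may be strictly below $z$. On each line parallel to $\mathbf 1$, this confines $t^l$ to a segment of length $O(h_0)$. The total probability is therefore at most

$$n^{O(1)}\,n^{r_0}2^{r_0^2}(Cr_0^dh_0)^{r_0}=n^{O(1)}(Cr_0^d2^{-r_0})^{r_0},$$

which is smaller than every fixed negative power of $n$. The argument applies equally to subsets of the objectives. □

Two corners never satisfy $z<z'$, so $|z-z'|\le C|\mathrm{pr}\,z-\mathrm{pr}\,z'|$. By (G4), for $t\ge h_0$,

$$\text{at most }CL^d(t/h_0)^{d-1}\text{ corners project into any ball of radius }t.\tag{5}$$

Let $\Gamma=\{n\gamma(\lambda):\min_j\lambda_j\ge1/M\}$, and let $\Omega$ be the $n^{6/7}$-neighborhood of $\mathrm{pr}\,\Gamma$ in $\mathbf 1^\perp$. A corner $z$ is *central* if $\Omega$ contains the unit ball around $\mathrm{pr}\,z$. Put $Z_n=\sum_i[-a_i,a_i]$. By (G1), its Hausdorff distance from $nZ$ is at most $n^{2/3}$.

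**Lemma 4** *A good instance has $o(S)$ noncentral corners and $o(S)$ local upper bounds with an infinite coordinate.*

*Proof* The latter are corners for fewer objectives. By the analogue of (5), there are at most $n^{2d-4+o(1)}$ of them.

Every point of $Z_n$ is within $O(1)$ of some $y(s)$, by rounding a basic solution. Let $Z^-=\{y:(y,t)\in Z\text{ for some }t\le0\}$. Since $0\in\operatorname{int}Z$, every point of $nZ^-$ is within $O(n^{2/3})$ of a feasible point. For a corner $z$, this gives $z-Cn^{2/3}\mathbf 1\notin nZ^-+\mathbb R^d_+$. Separation yields $\lambda\in\Delta$ with

$$\lambda\cdot z\le n\lambda\cdot\gamma(\lambda)+Cn^{2/3}=-nh(\theta_\lambda)+Cn^{2/3}.$$

Apply (2) to $y(s)/n$ for each $y(s)\le(z,0)$. It follows that $z=n\gamma(\lambda)+O(n^{5/6})$.

If $z$ is not central, then $\min_j\lambda_j<1/M$. All such corners lie in $O(M^{d-2})$ balls of radius $O(n/M)$. By (5), they number $O(L^{2d}n^{2d-2}/M)=o(S)$. □

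### 5.3 The predicted number of solutions

For $(u,0)\in\operatorname{int}Z_n$, define the concave function

$$H(u)=\min_{\theta\in\mathbb R^{d+1}}\Big\{\theta\cdot(u,0)+\sum_i\ln(2\cosh\theta\cdot a_i)\Big\}.\tag{6}$$

The minimizer $\theta=\theta(u)$ satisfies $(u,0)=-\sum_ia_i\tanh(\theta\cdot a_i)$. Thus $H=\sum_i\mathrm{ent}(\theta\cdot a_i)$, where $\mathrm{ent}(t)=\ln(2\cosh t)-t\tanh t$. This function takes values in $(0,\ln2]$ and has integral $\pi^2/6$. Both it and its derivative are $O(e^{-|t|})$. Put

$$\Sigma(u)=\sum_i\frac{a_ia_i^{\mathsf T}}{\cosh^2(\theta\cdot a_i)},\qquad\mu(u)=\frac{e^{H(u)}}{\theta_1\cdots\theta_{d+1}\sqrt{\det(2\pi\Sigma)}}.$$

Let $\mathcal B$ be the set of $u$ with $\ell\le H(u)\le(d+1)\ell$ that lie within $n^{7/8}$ of some $n\gamma(\lambda)\in\Gamma$.

**Lemma 5** *For a good instance and $u\in\mathcal B$, with $\lambda$ as above, the following hold.*

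*(i) $|\theta|\asymp n/\ell$ and $\hat\theta=\hat\theta_\lambda+O(n^{-1/16})$. In particular, $cn/(\ell M)\le\theta_j\le Cn/\ell$ for all $j$.*

*(ii) At most $C(1+t)\ell$ items have $|\theta\cdot a_i|\le t$. At least $\ell/2$ items, called active, have $|\theta\cdot a_i|\le C_0$.*

*(iii) Let $T=T_\vartheta$ with $|\vartheta-\hat\theta|\le2\ell/n$. Then $|Ta_i|\le C(1+|\theta\cdot a_i|)$, $|Te_j|\le C\theta_j$ and $|T^{-1}\theta|\le C$. All eigenvalues of $T\Sigma T$ are of order $\ell$.*

*(iv) $\mu=e^Hn^{-d+o(1)}$. Moreover, $\partial\ln\theta_l/\partial u_j=O(\theta_j/\ell)$ and $\partial\ln\mu/\partial u_j=\theta_j(1+O(1/\ell))$.*

*Also, for each $x\in\Omega$, the line $x+\mathbb R\mathbf 1$ meets $\mathcal B$ in one segment. It lies within $O(n^{6/7})$ of $\Gamma$, and on it $H$ increases from $\ell$ to $(d+1)\ell$.*

*Proof* We have $|\theta|\ge1$, since otherwise $H\ge cn$. The inequality $\ln(2\cosh t)\ge|t|$ then gives $\hat\theta\cdot(u,0)+\sum_i|\hat\theta\cdot a_i|\le H$. With (G1) and (3), this locates $\hat\theta$ as claimed.

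Each item with $|\theta\cdot a_i|\le1$ contributes at least $c$ to $H$. The lower bound in (G2) therefore forces $|\theta|\ge cn/\ell$. This gives the first inequality of (iii) and, with the upper bound in (G2), the first claim of (ii).

For large $C_0$, the inactive items contribute at most $\ell/2$ to $H$, which proves (ii). Choose $C_1$ to bound $|Ta_i|$ for active items. By (G3) with $\xi=\vartheta=\hat\theta$, some active item has $|\hat\theta\cdot a_i|>\delta\ell/n$. Hence $|\theta|\le Cn/\ell$, and (i) follows.

The bounds on $Te_j$ and $T^{-1}\theta$ follow from (i) and the definition of $T$. By (G3), the active items give $T\Sigma T\succeq c\ell I$. By (ii),

$$\sum_i(1+|Ta_i|)^3e^{-|\theta\cdot a_i|}=O(\ell).\tag{7}$$

This completes (iii) and gives the size of $\mu$ in (iv).

Differentiation gives $\partial H/\partial u_j=\theta_j$ and $\partial\theta/\partial u_j=T\zeta$, where $\zeta=-(T\Sigma T)^{-1}Te_j=O(\theta_j/\ell)$. By (iii) and (7), the derivatives of $\ln\theta_l$ and $\ln\det\Sigma$ are $O(|\zeta|)$. This proves (iv).

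For the last claim, take $u^0$ on the line within $n^{6/7}$ of some $n\gamma(\lambda)\in\Gamma$. Let $t=Cn^{6/7}$ with $C$ large. The vector $\theta_\lambda$ separates $(u^0-t\mathbf 1,0)$ from $Z_n$. By (3) and (G1), $(u^0+t\mathbf 1,0)\in(1-ct/n)Z_n$. There $H\ge ct\ln 2$, because $\ln(2\cosh b)\ge\max(|b|,\ln2)$.

As the boundary of $Z_n$ is approached, $\limsup H\le d\ln2$. To see this, insert large multiples of an inner normal in (6). So $H$ passes through $[\ell,(d+1)\ell]$ between the two points. Since $H$ is concave and has positive slope on $\mathcal B$, the line meets $\mathcal B$ nowhere else. □

Let $\mathcal R=\{u\in\mathcal B:\mathrm{pr}\,u\in\Omega,\ 1/M\le\mu(u)\le M\}$, and define $\mathcal R'$ likewise with $2M$ in the bounds on $\mu$. On these sets $H=(d+o(1))\ell$. By (iv), moving each coordinate of $u\in\mathcal R$ by $O(1/\theta_j)$ keeps it in $\mathcal B$. Such a move changes each $\theta_j$ by a factor $1+o(1)$ and changes $\ln\mu$ by $O(1)$.

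For $x\in\Omega$, let $u_x$ be the point of the segment over $x$ with $\mu(u_x)=1$. Put

$$W=\sqrt d\int_\Omega\frac{\theta_1\cdots\theta_d}{\theta_1+\dots+\theta_d}(u_x)\,dx\le CS.$$

Along a segment of $\mathcal R'$, each $\ln\theta_j$ varies by $O(\ln M/\ell)=o(1)$. Taking $\ln\mu$ as the variable on each segment gives, for $F\ge0$,

$$\int_{\mathcal R}F(\mu)\,\theta_1\cdots\theta_d\,du=(1+o(1))\,W\int_{1/M}^MF(t)\frac{dt}t,\tag{8}$$

$$\Big(\frac n\ell\Big)^d\int_{\mathcal R'}F(\mu)\,du\le CS\int_{1/(2M)}^{2M}F(t)\frac{dt}t.\tag{9}$$

### 5.4 The Poisson approximation

Fix a type $q\in\{1,d\}$ and a number $R\ge1$. Consider a Poisson process on $\mathbb R^d$ with intensity $\Lambda(\xi)=te^{\xi_1+\dots+\xi_d}$. Let $\tilde X$ be the number of its corners of type $q$ in $[0,R]^d$. Put $\Psi(t)=\mathbb E\tilde X$ and $D(t)=\mathbb E|\tilde X-\Psi(t)|$. Both functions are continuous.

**Lemma 6** *We have $\int_0^\infty\Psi(t)\,dt/t=(q-1)!\,R^d$, and $\int_0^\infty D(t)\,dt/t=o(R^d)$ as $R\to\infty$.*

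*Proof* The intensity integrates to $\Lambda(\xi)$ over the orthant below $\xi$, and also over each of its $d$ facets. By (1) and the multivariate Mecke formula [18], corners of type $q$ have intensity $\Lambda^qe^{-\Lambda}$. This proves the first claim.

Call $\xi$ an *$A$-corner* if $|\ln\Lambda(\xi)|\le A$ and $\xi$ is a corner of type $q$ of the points in $\xi+[-A,0]^d$. Let $b=1-e^{-A}$. Where $|\ln\Lambda|\le A$, the intensity of $A$-corners is $b^{d(q-1)}\Lambda^qe^{-b^d\Lambda}$. Those that are also true corners have intensity $b^{d(q-1)}\Lambda^qe^{-\Lambda}$. If $\tilde X_A$ counts the $A$-corners in $[0,R]^d$, dominated convergence gives

$$\int\mathbb E|\tilde X-\tilde X_A|\,\frac{dt}t\le\epsilon(A)R^d,\qquad\epsilon(A)\to0\ \text{ as }A\to\infty.$$

For fixed $A$, the variable $\tilde X_A$ is a sum over $O(R^{d-1})$ unit cubes. The terms have bounded second moments and a bounded range of dependence, so the variance is $O(R^{d-1})$. Also, $\tilde X_A$ vanishes unless $\ln t$ lies in an interval of length $O(R)$. Hence $\int D\,dt/t\le2\epsilon(A)R^d+O_A(R^{(d+1)/2})$. □

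For the knapsack instance, let $X(u)$ count the corners of type $q$ in the box $K(u)=u+\prod_{j\le d}[0,R/\theta_j(u)]$. Call $u\in\mathcal R$ *exceptional* in either of two cases:

- $\mu(u)\le2M^{-1/2}$ and $N(u)\ge1$;
- $\mu(u)\ge M^{1/2}/2$ and $N(u)=0$.

We write $\mathbb E_g$ and $\mathbb P_g$ for expectation and probability restricted to good instances.

**Lemma 7** *Let $m(t)=\min(t,1/t)$. For fixed $R$, uniformly in $u$,*

$$\mathbb E_g\big[1_{u\in\mathcal R}\,|X(u)-\Psi(\mu)|\big]\le\mathbb E_g\big[1_{u\in\mathcal R'}\big(D(\mu)+o(1)\,m(\mu)^{1/8}\big)\big]+O(n^{-10d}),\tag{10}$$

$$\mathbb P_g(u\text{ is exceptional})\le CM^{-1/2}\,\mathbb P_g(u\in\mathcal R')+O(n^{-10d}).\tag{11}$$

*Proof* The vector $\theta(u)$ depends on all the items. We therefore reveal only a noisy copy of its direction and the coarse positions of the items. This determines $\theta$ and $\mu$ almost exactly, while the fine positions remain almost independent.

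*Step 1: conditioning.* Let $G$ be an independent vector with density proportional to $e^{-|G|}$. Put $\vartheta'=\hat\theta(u)+G/n$, using a fixed unit vector when $\hat\theta(u)$ is undefined. Let $\vartheta=\vartheta'/|\vartheta'|$, $T=T_\vartheta$ and $b_i=Ta_i$.

Partition $\mathbb R^{d+1}$ into cubes of side $\eta$, with an independent uniform offset. Item $i$ belongs to the *core* if the cube of $b_i$ meets the ball of radius $\ell^2$ around the origin. Reveal $\vartheta'$, the offset, the cube of every item, and the exact values of the items outside the core. The instances consistent with these data form a *class*.

Call the outcome *nice* if all of the following hold:

- the instance is good and $u\in\mathcal R$;
- $|G|\le\ell$;
- each core vector $b_i$ is at distance at least $\eta^2$ from the boundary of its cube.

By (G2), the core has $O(\ell^3)$ items. Given a good instance with $u\in\mathcal R$, the outcome therefore fails to be nice with probability at most $\eta^{1/2}$. For such an instance, (G4) gives $|X(u)-\Psi(\mu)|\le M^{d+1}$. So outcomes that are not nice are absorbed by the error terms of (10) and (11).

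It remains to treat a class in which nice outcomes have positive conditional probability. Fix a nice instance in it, and mark its quantities with a star. Active items are those of this instance. We write $\tilde O(\eta)$ for $O(\eta\ell^C)$.

*Step 2: the conditional law.* Every instance in the class has $\sum_i|b_i-b_i^*|=\tilde O(\eta)$. Substitute $\theta=\theta^*+T\zeta$ in (6). The value, gradient and Hessian at $\zeta=0$ differ from the starred ones by $\tilde O(\eta)$, and the starred gradient is zero. The active items keep the Hessian at least $c\ell I$ for $|\zeta|\le1$. So the minimum is attained at some $\zeta=\tilde O(\eta)$. By Lemma 5(iii) and (7),

$$\theta_j=\theta_j^*(1+\tilde O(\eta)),\quad\hat\theta=\hat\theta^*+\tilde O(\eta)/n,\quad H=H^*+\tilde O(\eta),\quad\mu=\mu^*(1+\tilde O(\eta)).\tag{12}$$

In particular, $u\in\mathcal R'$ for every good instance in the class.

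The conditional density of the instance is proportional to $e^{-n|\vartheta'-\hat\theta|}\prod_i\rho(v_i,w_i)$. By (12) and the assumptions on $\rho$, it is constant on the class up to a factor $1+\tilde O(\eta)$. Up to this factor, we may use the law $Q$ under which the core vectors $b_i$ are independent, each uniform on the intersection of its cube with $T\mathcal A$.

Each such intersection has volume $n^{-o(1)}$. Indeed, the convex set $T\mathcal A$ contains a ball of radius $c$ within distance $O(\ell^2)$ of $b_i^*$. Shrinking this ball toward $b_i^*$ by a factor $c\eta^2/\ell^2$ places it inside the cube. Furthermore, by (G3), at least $\ell/4$ active items have their whole cube inside $T\mathcal A$. We call these items *free*.

*Step 3: factorial moments.* Fix $r$, and consider $z^1,\dots,z^r\in\mathbb R^d$ with $\theta_j^*|z_j^l-u_j|=O(1)$. We claim that the conditional expected number of ordered tuples of distinct $s^1,\dots,s^r$ with $y(s^l)\le(z^l,0)$ is

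$$\prod_{l=1}^r\nu(z^l)+O(\eta^{1/2}),\qquad\text{where }\ \nu(z)=(1+o(1))\,\mu^*e^{\theta^*\cdot(z-u,0)}\tag{13}$$

and the function $\nu$ does not depend on $r$.

Define a probability measure on sign vectors by $P(s)=\exp\{-H^*-\theta^*\cdot(y^*(s)-(u,0))\}$. Under $P$ the signs are independent, and $Ty^*(s)$ has mean $T(u,0)$ and covariance $V=T\Sigma^*T$.

Let $g_z$ be the density of $T\big((z,0)-(E_j/\theta_j^*)_{j\le d+1}\big)$, where the $E_j$ are independent standard exponential variables. Since $\theta^*\cdot(y(s)-y^*(s))=\tilde O(\eta)$, direct substitution gives

$$1\{y(s)\le(z,0)\}=(1+\tilde O(\eta))\,A_z\,P(s)\,g_z(Ty(s)),\qquad A_z=\mu^*e^{\theta^*\cdot(z-u,0)}\sqrt{\det(2\pi V)}.\tag{14}$$

Note that $A_z\le M^2$.

Let $\varphi_b$ be the characteristic function of $\sum_is_ib_i$ under $P$. Then

$$|\varphi_b(\xi)|^2=\prod_i\Big(1-\frac{\sin^2(\xi\cdot b_i)}{\cosh^2(\theta^*\cdot a_i^*)}\Big).$$

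By (G3), $|\varphi_{b^*}(\xi)|\le e^{-c\ell|\xi|^2}$ for $|\xi|\le1$. In this range $\varphi_b=\varphi_{b^*}+\tilde O(\eta)$ throughout the class. For a small constant $\delta'$, (G3) also gives $|\varphi_b(\xi)|\le n^{-c}$ for $1\le|\xi|\le\delta'/\eta$, again throughout the class. Writing $\hat g_z(\xi)=\int e^{-\mathrm i\xi\cdot y}g_z(y)\,dy$, we obtain

$$(2\pi)^{-d-1}\int_{|\xi|\le\delta'/\eta}\varphi_b\hat g_z=I_z+\tilde O(\eta),\qquad I_z:=(2\pi)^{-d-1}\int_{|\xi|\le1}\varphi_{b^*}\hat g_z.\tag{15}$$

By Lemma 5(iii), a vector with density $g_z$ has mean distance $O(1)$ from $T(u,0)$. By (7), Lyapunov's central limit theorem applies to $Ty^*(s)$. Substituting $\xi=V^{-1/2}\xi'$ and using dominated convergence gives $I_z=(1+o(1))/\sqrt{\det(2\pi V)}$. We set $\nu(z)=A_zI_z$.

Call an $r$-tuple *typical* if each of the $2^r$ sign patterns occurs on at least $c_r\ell$ free items. Each sign of a free item has $P$-probability at least $c$. For small $c_r$, Chernoff's inequality shows that atypical tuples have $P^{\otimes r}$-measure at most $n^{-c}$.

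For any tuple, let $\chi(\xi^1,\dots,\xi^r)$ be the characteristic function of $(Ty(s^l))_l$ under $Q$. Some pattern $\sigma$ has $|\sum_l\sigma_l\xi^l|_\infty\ge\max_l|\xi^l|_\infty$. If the tuple is typical, the free items with this pattern give

$$|\chi|\le\Big(\sup\big\{|\sin t|/t:\ t\ge\tfrac12\eta\max_l|\xi^l|_\infty\big\}\Big)^{c_r\ell}.$$

So $\chi$ is integrable, and $\int|\chi|$ outside $\Xi=\{\max_l|\xi^l|\le\delta'/\eta\}$ is $O(n^{-c})$.

Apply Fourier inversion to each typical tuple, and restrict the integral to $\Xi$. Since $\Xi$ has volume $n^{o(1)}$ and $|\hat g_z|\le1$, we may then extend the sum to all tuples at a cost of $O(n^{-c})$. Over all tuples, $\sum\prod_lP(s^l)\,\chi=\mathbb E_Q\prod_l\varphi_b(\xi^l)$. Hence (15) yields

$$\sum_{\text{typical}}\mathbb E_Q\prod_lP(s^l)\,g_{z^l}(Ty(s^l))=\prod_lI_{z^l}+\tilde O(\eta).$$

By (14), the typical tuples, whose members are automatically distinct, contribute the expression in (13).

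We next bound the atypical tuples. Any $s$ with $y(s)\le(z^l,0)$ has $P(s)\ge e^{-H^*-O(1)}\ge n^{-d-1}$. All such $s$ agree on the items with $|\theta^*\cdot a_i^*|\ge(d+1)\ell$. These include every item outside the core, by Lemma 5(iii). They also include some core item, because the core has at least $c\ell^3$ members by (G2), while only $O(\ell^2)$ items fall below this threshold. So the core parts of two distinct such vectors are neither equal nor opposite.

Suppose $j\le r$ sign vectors have linearly independent core parts. Choose a nonsingular $j\times j$ minor and condition on the other items. This shows that $(Ty(s^l))_{l\le j}$ has $Q$-density at most $n^{o(1)}$. By (14), independent atypical $j$-tuples contribute $O(n^{-c})$.

In a dependent tuple, take a maximal independent subtuple, of length $j$. Its span contains a sign vector other than its members and their negatives. This is impossible for a typical subtuple, because $\sum_l\beta_l\sigma_l=\pm1$ for all $\sigma\in\{\pm1\}^j$ forces exactly one $\beta_l$ to be nonzero. The subtuple is therefore atypical. Its span contains at most $2^j$ sign vectors, so it has boundedly many completions. Dependent tuples thus contribute $O(n^{-c})$ as well, and (13) is proved.

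*Step 4: consequences.* All expectations in this step are conditional on the class. By (13), each fixed moment of $N(z)$ agrees up to $O(\eta^{1/2})$ with that of a Poisson variable of mean $\nu(z)$. The first moment and the even central moments give

$$\mathbb P(N(u)\ge1)\le C\mu^*,\qquad\mathbb P(N(u)=0)\le C_r(\mu^*)^{-r}\quad\text{for every fixed }r.$$

Averaging over classes and using (12) proves (11).

Let $z_j=u_j+2R/\theta_j^*$. Almost surely $X(u)\le N(z)^d\,1\{N(u)=0\}$, so the Cauchy–Schwarz inequality gives

$$\mathbb EX(u)^2\le Cm(\mu^*)^{1/2}.\tag{16}$$

Take any sequence of classes with $\mu^*\to t\in(0,\infty)$, and map each feasible point $y\le z$ to $(\theta_j^*(y_j-u_j))_j$. By (13) and inclusion–exclusion, the joint factorial moments of the counts in bounded boxes converge to those of the Poisson process above. The expected total count also converges, so no mass escapes to infinity. The points therefore converge in law as a finite configuration.

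The number of corners in the box is continuous at almost every limiting configuration. With (12) and (16), we get $\mathbb E|X(u)-\Psi(\mu)|\to D(t)$. This convergence is uniform for $\mu^*$ in compact subsets of $(0,\infty)$. For all $\mu^*$, the same expectation is at most $Cm(\mu^*)^{1/4}$, by (16) and $\Psi\le Cm$. It is therefore at most $D(\mu)+o(1)m(\mu)^{1/8}$ throughout the class. Averaging over classes proves (10). □

### 5.5 Proof of Theorem 4

*The ratio.* Put

$$I=R^{-d}\int_{\mathcal R}X(u)\,\theta_1\cdots\theta_d\,du.$$

Integrate (10) over the deterministic region of volume $O(n^d)$ that can contain $\mathcal R$. By (8), (9) and Lemma 6,

$$\mathbb E_g\,|I-(q-1)!\,W|\le\Big(CR^{-d}\int_0^\infty D(t)\frac{dt}t+o(1)\Big)S,\tag{17}$$

where $C$ does not depend on $R$.

A corner $z$ contributes to $I$ through those $u$ with $z\in K(u)$. Since the $\theta_j$ vary slowly, its contribution is at most $1+o(1)$. The contribution equals $1+o(1)$ if $z$ is central, lies in $\mathcal B$ and has $M^{-1/2}\le\mu(z)\le M^{1/2}$.

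Consider any other central corner $z$. On the line $z+\mathbb R\mathbf 1$, it lies either below the point $u^-\in\mathcal B$ with $\mu=M^{-1/2}$ or above the point $u^+\in\mathcal B$ with $\mu=M^{1/2}$. In the first case all of $u^-+[0,h_0]^d$ is exceptional. In the second case all of $u^+-(0,h_0]^d$ is exceptional.

By (5), a given $u$ arises in this way from $O(L^d)$ corners. By (11) and (9), the $\mathbb E_g$-expectation of the number of these corners is at most

$$CL^dh_0^{-d}\big(M^{-1/2}(\ell/n)^dS\ln M+n^{-9d}\big)=o(S).$$

Combine this with Lemma 4 and (17). Letting first $n$ and then $R$ tend to infinity gives, in probability,

$$|\mathcal Y_{ND}|=W+o(S),\qquad|\mathcal U|=(d-1)!\,W+o(S).$$

*The constant.* It remains to show that $W/S\to\kappa$. Take a net of vectors $\theta$ with directions in $\Theta$ at spacing $1/n$, and with lengths of order $n/\ell$ at relative spacing $1/\ell$. In a good instance, assign each $x\in\Omega$ to the net vector obtained by rounding the direction and length of $\theta(u_x)$. By Lemma 5, this vector satisfies

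$$\sum_i\mathrm{ent}(\theta\cdot a_i)=(d+o(1))\ell,\qquad-\sum_ia_i\operatorname{sign}(\theta\cdot a_i)=(u_x,0)+O(\ell).\tag{18}$$

So a net vector receives a set of $x$ of volume $\ell^{O(1)}$. It receives none unless it is *balanced*, meaning that $|\sum_iw_i\operatorname{sign}(\theta\cdot a_i)|\le C\ell$.

By Hoeffding's inequality, with probability tending to one, every balanced net vector has $|\partial h/\partial\theta_{d+1}|\le C\sqrt{\ell/n}$. Since $\partial^2h/\partial\theta_{d+1}^2\ge c$ on $\Theta$, only $n^{d-1/2}\ell^{O(1)}$ net vectors satisfy this inequality.

Fix $\epsilon>0$. Items with $|\theta\cdot a_i|>\ell^2$ contribute $o(1)$ to the first sum in (18). Call $\theta$ *deviant* if the contribution of the other items differs from its mean by more than $\epsilon\ell$. By Bernstein's inequality, this has probability $O(n^{-c})$.

Condition on the items with $|\theta\cdot a_i|\le\ell^2$. Except with exponentially small probability, at least $n/2$ other items remain. They are independent, and the Berry–Esseen theorem shows that $\theta$ is balanced with conditional probability $O(\ell/\sqrt n)$. The expected volume assigned to deviant vectors among those counted above is thus at most $n^{d-1-c}\ell^{O(1)}=o(n^{d-1})$.

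Write $\theta(u_x)=\beta(\theta_\lambda+o(1))$. By Lemma 5(i), $\lambda$ may be chosen with $\mathrm{pr}\,\gamma(\lambda)=x/n+o(1)$. For a fixed vector of this form, the first sum in (18) has mean $(1+o(1))\pi^2n\psi(\lambda)/(6\beta)$. Hence, with probability tending to one,

$$\beta=(1+O(\epsilon))\,\frac{\pi^2\psi(\lambda)}{6d}\cdot\frac n\ell$$

outside a set of $x$ of volume $o(n^{d-1})$.

The integrand of $W$ is $\beta^{d-1}(\lambda_1\cdots\lambda_d+o(1))$, and it is $O((n/\ell)^{d-1})$ everywhere. The symmetric difference of $\Omega/n$ and $\mathrm{pr}\,\gamma(\Delta)$ has volume tending to zero. Since $\epsilon$ was arbitrary, $W/S\to\kappa$ in probability. □

## 6 Comparison with computational results

Table 1 divides the average number of models by the average number of points recorded, as reported for NPDA in Tables 1 and 2 of [15].

**Table 1** Models per point on the knapsack instances of [15]

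| $p$ | $n=10$ | $n=20$ | $n=30$ | Limit $(p-2)!$ |
|---|---|---|---|---|
| 3 | 1.30 | 1.10 | 1.05 | 1 |
| 4 | 2.15 | 2.01 | 2.00 | 2 |
| 5 | 3.99 | 4.59 | 5.22 | 6 |

The first two limits also follow from the identities $|\mathcal U|=|\mathcal Y_{ND}|+1$ and $|\mathcal U|=2|\mathcal Y_{ND}|+1$. These hold in general position for $d=2$ and $d=3$, and no such identity exists for $d\ge4$ [11]. The limits $6,24,120,\dots$ for $p=5,6,7,\dots$ are therefore consequences of randomness.

For $p=3$, the reported number of models divided by $n^2/\ln n$ stays between $0.20$ and $0.25$ for all sizes from $n=20$ to $n=100$. These instances are small and have integer data, so the comparison is only an illustration.

## 7 Conclusion

For random knapsack problems with a positive Lipschitz item density and capacity half the total weight, we determined the asymptotic number of ε-constraint models that NPDA solves. It uses $(p-2)!$ models per point in the limit, independently of the density. For each nadir component, no method in the class of Theorem 2 uses fewer models. For arbitrary feasible sets with bounded integer variables and smoothed linear objectives, the expected number of models is $O((n^2\phi)^{p-2})$.

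Both results assume a fixed number of objectives and continuously distributed data, and they count models and not running time. The lower bound does not cover methods with disjunctive constraints, such as [4,12]. Whether the factorial law also holds for random assignment problems remains open.
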